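# The Price of Population Monotonicity for Nearly Representative Newcomers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gölz, Kahng, and Procaccia studied how to divide $k$ units among $n$ agents subject to equalized odds, given a calibrated classifier. They showed that resource monotonicity costs no efficiency, whereas population monotonicity rules out every constant-factor approximation. We ask how far the positive result extends toward the negative one. To this end, we require population monotonicity only when every bucket of agents grows and the growth rates differ by a factor of at most $\kappa$. For $\kappa=1$, their positive result shows that this requirement is free. We show that its worst-case price is unbounded for every $\kappa>1$. For a fixed number $m\ge2$ of groups and $1<\kappa\le3/2$, we determine the price up to polylogarithmic factors: it is $(n/k)^c$, where
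$$c=1-\frac1{1+\rho+\dots+\rho^{m-1}},\qquad\rho=2(\kappa-1).$$
By contrast, under demographic parity, the same requirement is free for all $\kappa\le2$.

## 1 Introduction

An applicant for a scholarship should not be hurt when the fund grows, and should not be helped when more people apply. Fair division calls these principles *resource monotonicity* and *population monotonicity*. They seem closely related, since doubling the applicant pool is much like halving the fund.

Under equalized odds, however, they behave very differently. Gölz, Kahng, and Procaccia [4] prove that a most efficient equalized-odds allocation can be chosen in a resource-monotone way (their Theorem 2). They also prove that no population-monotone equalized-odds algorithm approximates this efficiency within a constant factor (their Theorem 4).

Their counterexample uses an extreme cohort of newcomers. All of them belong to one group, and they have a score that no earlier member of that group had. This suggests a compromise: insist on population monotonicity only when the newcomers resemble the existing applicants. If the resemblance is perfect, the axiom follows from resource monotonicity by rescaling, and nothing is lost. One might hope that little is lost when the resemblance is very good. We show that this hope fails, and we measure by how much.

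### 1.1 Our Approach and Results

A *bucket* consists of the agents with the same group and score. We call a cohort *$\kappa$-representative* if it enlarges all buckets by percentages that are within a factor $\kappa$ of one another. An algorithm is *$\kappa$-population monotone* if such a cohort never increases an existing agent's allocation.

Our main result (Theorems 2 and 4) concerns a fixed number $m\ge2$ of groups and $1<\kappa\le3/2$. On instances with $n/k\le s$, every $\kappa$-population-monotone equalized-odds algorithm loses a worst-case factor of $\Omega(s^c)$ against the optimal equalized-odds allocation, with $c$ as in the abstract. We construct one that loses $O(s^c\log^{m+1}(2s))$ and is also resource monotone. For two groups, $c=(2\kappa-2)/(2\kappa-1)$. As $m$ grows, $c$ tends to $2(\kappa-1)$. At $\kappa=3/2$ this limit is $1$, the exponent obtained by ignoring the classifier.

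The lower bound comes from a ratchet. When a group's best bucket shrinks relative to the rest of the group, the common gap between true and false positive rates is forced down, and monotonicity keeps it from recovering. Different groups can do this in turn. The loss finally appears on an instance whose groups are *identical*, where equalized odds alone costs nothing.

A polynomial loss remains even if the population's composition never leaves an arbitrarily small neighborhood of a known composition (Proposition 3). The axiom is not inherently expensive, though: the optimal demographic-parity algorithm satisfies it for all $\kappa\le2$ (Proposition 5).

### 1.2 Related Work

Equalized odds is due to Hardt et al. [5]. The closest work to ours is that of Gölz et al. [4], whose model we adopt. Our Theorem 2 strengthens their Theorem 4 by weakening its axiom and identifying the rate of loss. Our algorithm builds on an idea in their Proposition 6: the uniform share decreases strictly as agents arrive, which leaves room for small perturbations. Their algorithm keeps all allocations within a factor $1+O(1/n)$ of uniform. We use this room only for correction terms, while the main terms can be far larger than the uniform share.

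Goethals et al. [3] and Bachmat and Livni Navon [1] bound the cost of statistical fairness under capacity constraints. They compare fair and unconstrained allocations on a given population, whereas our loss comes from relating different populations.

The monotonicity axioms go back to Thomson [8] and Chun and Thomson [2]. In classic fair division, they are compatible with envy-freeness and Pareto optimality for divisible goods [7], but not with envy-freeness up to one good and Pareto optimality for indivisible goods [6]. We are not aware of earlier work on the intermediate axiom studied here.

## 2 Our Model

Fix $m\ge2$ disjoint groups. An *instance* consists of finitely many buckets and a real budget $0<k\le n$. Bucket $i$ belongs to one group and contains $d_i\ge1$ agents, and $n=\sum_id_i$. It has a score $p_i\in[0,1]$, and scores within a group are distinct. We write $q=k/n$.

Scores are calibrated, so bucket $i$ has positive mass $\pi_i=p_id_i$ and negative mass $\nu_i=(1-p_i)d_i$. We extend $\pi$ and $\nu$ additively to sets of buckets. Let $P_g$ and $N_g$ be the totals in group $g$, which we assume to be nonzero, and let $P$ and $N$ be the overall totals.

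An *allocation* gives $z_i\in[0,1]$ to each agent in bucket $i$, with $\sum_id_iz_i=k$. Its true and false positive rates in group $g$ are
$$x_g(z)=\frac1{P_g}\sum_{i\in g}\pi_iz_i,\qquad y_g(z)=\frac1{N_g}\sum_{i\in g}\nu_iz_i.$$
It satisfies *equalized odds* if all groups have the same pair $(x,y)$, called its *signature*. We call $x-y$ the *gap*. The *efficiency* of $z$ is $\sum_i\pi_iz_i$. Under equalized odds, the efficiency is $Px$, and $Px+Ny=k$.

An *allocation algorithm* $\mathcal A$ maps instances to allocations. Let OPT denote the largest efficiency of an equalized-odds allocation. Define $\mathrm{Price}_{\mathcal A}(s)$ as the supremum, over instances with $n/k\le s$, of OPT divided by the efficiency of $\mathcal A$. The *uniform* algorithm, $z_i=q$, has price at most $s$.

**Definition.** Let $\kappa\ge1$. An algorithm $\mathcal A$ is *$\kappa$-population monotone* if $\mathcal A(d',k)\le\mathcal A(d,k)$ coordinatewise whenever the two instances have the same buckets, $d'_i>d_i$ for all $i$, and
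$$\max_i\frac{d'_i-d_i}{d_i}\le\kappa\,\min_i\frac{d'_i-d_i}{d_i}.$$

This axiom becomes stronger as $\kappa$ grows, and ordinary population monotonicity implies it for every $\kappa$. An algorithm is *resource monotone* if $\mathcal A(d,k)$ is nondecreasing in $k$. For $\kappa=1$, price $1$ is attainable: divide $d$ and $k$ by the greatest common divisor of the $d_i$, and run the optimal resource-monotone algorithm of [4, Theorem 2].

Throughout, we write
$$\delta=\kappa-1,\qquad\rho=2\delta,\qquad W_j=1+\rho+\dots+\rho^{j-1},\qquad c=1-1/W_m.$$

## 3 Inapproximability

### 3.1 A Ratchet

In our examples, each group $g$ has two buckets. Its *bulk* has score $\eta\in(0,1)$ and size $b_g$. Its *top* has score $1$ and size $\eta r_gb_g$. The top thus holds a fraction $a(r_g)$ of the group's positive mass, where $a(r)=r/(1+r)$.

All negative agents are in the bulks. An allocation with signature $(x,y)$ therefore gives $y$ to every bulk agent. If $z_g$ denotes the allocation to a top agent of group $g$, the gap $J=x-y$ satisfies
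$$J=a(r_g)(z_g-y)\quad\text{for every }g,\qquad\text{and}\qquad y\le\frac{k}{\sum_gb_g}.\tag{1}$$
Suppose that the population grows and no allocation increases, and mark the new values with primes. Since $z'_g-y'\le z_g$, we obtain the *ratchet inequality*
$$\frac{J'}{a(r'_g)}\le\frac{J}{a(r_g)}+y\qquad\text{for every }g.\tag{2}$$
It remains valid when $J$ and $J'$ are replaced by their positive parts.

We grow the population in *phases*. In a phase of length $t>0$, some groups *fall* and the others *rise*:

- In a falling group, the top is multiplied by $e^t$ and the bulk by $e^{\kappa t}$, so $r_g$ is multiplied by $e^{-\delta t}$.
- In a rising group, the two factors are exchanged, so $r_g$ is multiplied by $e^{\delta t}$.

The following lemma, proved in Appendix B, lets us reason about phases with real bucket sizes.

**Lemma 1.** *Let $\kappa>1$, and let $\mathcal A$ be $\kappa$-population monotone. Let $d^{(0)},\dots,d^{(R)}$ be positive real size vectors, each obtained from its predecessor by a phase, and let $0<k<\sum_id^{(0)}_i$. Then there are sequences of integer instances that, after rescaling, converge to the instances $(d^{(j)},k)$, and on which the outputs of $\mathcal A$ converge to allocations $z^{(0)}\ge\dots\ge z^{(R)}$. Groups that are identical in $d^{(R)}$ are identical in its approximations.*

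By continuity, the limit allocations satisfy equalized odds if $\mathcal A$ does.

All our constructions end in an instance $F(r,s)$, defined for $r\le1$ and $rs>1$ by
$$b_g=1,\qquad r_g=r,\qquad\eta=\frac1{rs},\qquad k=\frac ms.$$
Here $n/k=s+1$, $P\le2k/r$, and $y\le1/s$. The tops have total size $k$. Since the groups are identical, serving the tops first and treating the groups alike satisfies equalized odds. Hence $\mathrm{OPT}=k$, and the rescaled optima of the integer approximations converge to $k$.

### 3.2 The Lower Bound

**Theorem 2.** *Fix $m\ge2$ and $1<\kappa\le3/2$. Let $\mathcal A$ satisfy equalized odds and $\kappa$-population monotonicity. Then:*

*(a) $\mathrm{Price}_{\mathcal A}(s)=\Omega(s^c)$, with a constant depending only on $m$ and $\kappa$.*

*(b) For all $\eta,\varepsilon\in(0,1)$, there is an instance with scores $\eta$ and $1$ on which OPT is at least $(1-\varepsilon)/\eta$ times the efficiency of uniform allocation, but $\mathcal A$ achieves at most $1+\varepsilon$ times that efficiency.*

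*Both statements are witnessed by instances with identical groups.*

*Proof.* Let $s$ be large, and set $t=(\ln s)/W_m$. We use $m-1$ phases. In phase $j$, only group $j$ falls, and the length is $t_j=\rho^{m-1-j}t\le t$. Group $m$ always rises. With $T_j=t_1+\dots+t_j$ and $T_0=0$, we have
$$\rho T_j+(t_j+\dots+t_{m-1})=\ln s\quad(1\le j<m),\qquad\rho T_{m-1}=c\ln s.\tag{3}$$

Take any $r$ with $1/s<r\le e^{-\delta t}$. Let the last instance be $F(r,s)$, and define the earlier ones by undoing the phases. A superscript $(j)$ refers to the instance after phase $j$. Going backward, $r_g$ increases only in phase $g$, by a factor of at most $e^{\delta t}$. Thus we always have $r_g\le1$, and so $r_g/2\le a(r_g)\le r_g$.

By (3), the bulk of group $m$ has size $e^{\rho T_j}/s$ just before phase $j$. For large $s$, this exceeds $k$ already for $j=1$, so Lemma 1 applies. By (1),
$$y^{(j-1)}\le m\,e^{-\rho T_j}.$$

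Let $h_j=\max\{J^{(j)},0\}/r_m^{(j)}$. By (1), $h_0\le1$. After phase $j$, groups $j$ and $m$ rise together and end up equal. Therefore $r_j^{(j)}=r_m^{(j)}$ and $r_j^{(j-1)}=e^{\rho t_j}r_m^{(j-1)}$. Applying (2) to group $j$ gives
$$h_j\le2e^{-\rho t_j}h_{j-1}+m\,e^{-\rho T_j}.$$
Equivalently, $e^{\rho T_j}h_j+m\le2(e^{\rho T_{j-1}}h_{j-1}+m)$. Hence $h_{m-1}\le Ks^{-c}$ for $K=2^{m-1}(m+1)$, and the final true positive rate satisfies
$$x\le\frac1s+Krs^{-c}.\tag{4}$$

For (a), choose $r=e^{-\delta t}$. Then $1/s=e^{-t}s^{-c}\le rs^{-c}$, so the efficiency is $Px\le2(K+1)ks^{-c}$. Since $\mathrm{OPT}=k$, the integer approximations show that $\mathrm{Price}_{\mathcal A}(s+2)\ge s^c/(2K+2)$.

For (b), choose $r=1/(\eta s)$, which is at most $e^{-\delta t}$ for large $s$. By (4), $x\le(1+o(1))/s$ as $s\to\infty$, whereas uniform allocation has true positive rate $1/(s+1)$. The ratio of OPT to the uniform efficiency is $n/P$, which tends to $1/\eta$. A close enough integer approximation for a large enough $s$ proves the claim. $\square$

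Since the axiom strengthens with $\kappa$, part (b) holds for all $\kappa>1$. Likewise, the price is $\Omega(s^{1-1/m})$ for all $\kappa\ge3/2$.

*Remark.* For two groups, part (a) needs much less than equalized odds. Suppose only that the two true positive rates agree within a constant factor $\Gamma\ge1$. In the first instance, $r_1=1$, $r_2=s^{-c}$, and $y_2\le2s^{-c}$. Hence $x_2\le3s^{-c}$ and $z_1\le2x_1\le6\Gamma s^{-c}$. In the last instance, $x_1\le rz_1+2/s\le(6\Gamma+2)rs^{-c}$, so the efficiency is $O(\Gamma^2ks^{-c})$.

### 3.3 Populations of Almost Constant Composition

In the preceding proof, small biases accumulate, and the first and last populations look very different. The ratchet also works when the biases cancel. By the *composition* of an instance we mean its buckets together with their shares $d_i/n$.

**Proposition 3.** *Fix $m\ge2$, $\kappa>1$, $\varepsilon>0$, and $0<\gamma<\min\{1,(2\kappa-2)/(\kappa+1)\}$. For every large $s$, there is a composition with the following property. Let $\mathcal D$ consist of the instances whose shares are within a factor $1+\varepsilon$ of it. Every algorithm satisfying equalized odds and $\kappa$-population monotonicity on $\mathcal D$ loses a factor of $\Omega(s^\gamma)$ on some instance of $\mathcal D$ with $n/k\le s$.*

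*Proof.* Fix $t>0$ with $e^{\delta t}<1+\varepsilon$. A *cycle* consists of two phases of length $t$. In the first, only group 1 falls. In the second, only group 1 rises. A cycle multiplies every bucket by $\mu=e^{(\kappa+1)t}$, and throughout the cycle all shares stay within a factor $e^{\delta t}$ of their initial values.

As $r\to0$, the ratio $\phi=a(re^{-\delta t})/a(re^{\delta t})$ tends to $e^{-2\delta t}<\mu^{-\gamma}$. Fix $r\le1$ with $\phi\le\mu^{-\gamma}$. Let $R$ be the largest integer with $\mu^R+2\le s$, and consider $R$ cycles ending in $F(r,\mu^R)$. Initially the bulks have total size $k$, so Lemma 1 applies. Its proof uses only compositions arbitrarily close to those traversed during the phases, and hence only instances in $\mathcal D$.

During cycle $j+1$, we have $y\le\mu^{-j}$ by (1). Apply (2) to group 1 in the first phase and to group 2 in the second. The gaps $J_j$ after $j$ cycles then satisfy
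$$J_{j+1}\le\phi J_j+2\mu^{-j}.$$
Since $J_0\le1$ and $\gamma<1$, summing the geometric series gives $J_R=O(\mu^{-\gamma R})$. The final efficiency is at most $(J_R+\mu^{-R})\,2k/r=O(ks^{-\gamma})$, while $\mathrm{OPT}=k$. $\square$

In particular, for $\kappa\ge3$, no algorithm satisfying both axioms improves on the exponent of uniform allocation, even with two groups.

## 4 A Matching Algorithm

**Theorem 4.** *Fix $m\ge2$ and $1<\kappa\le3/2$. Some allocation algorithm $\mathcal A$ satisfies equalized odds, resource monotonicity, and $\kappa$-population monotonicity, and has*
$$\mathrm{Price}_{\mathcal A}(s)=O\big(s^c\log^{m+1}(2s)\big).$$
*The constant depends only on $m$, and the algorithm does not depend on $s$.*

We describe the idea here and give the formal proof in Appendix A.

Suppose that each group favors a fixed set of high-scoring buckets, holding a fraction $a_g$ of its positive mass. To create a gap $G$, group $g$ must give about $G/a_g$ to each favored agent. If this amount is at most $q$, its fluctuations can be hidden in the decline of the uniform share. Otherwise, it must not increase.

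Sort the groups so that $a_{(1)}\le\dots\le a_{(m)}$. We choose the largest $G$ with
$$\prod_{j=1}^m\max\{q,\,G/a_{(j)}\}^{\rho^{j-1}}\le q^{W_m-1}.$$
After taking logarithms and normalizing, the left side is an ordered weighted average in the sense of Yager [9]. Its weights form the same geometric progression as the phase lengths in Theorem 2. They make the decline of $q$ just sufficient to offset the worst relative movement of the groups, and they give $G\ge q^c\min_ga_g$.

Two issues remain. First, the groups' signatures must agree exactly, which we arrange with corrections of size $O(q)$. Second, the right buckets to favor change as the population grows. We therefore average over all choices of score thresholds with slowly decreasing weights, which accounts for the logarithmic factors.

## 5 Comparison with Demographic Parity

An allocation satisfies *demographic parity* if the mean allocation in every group is $q$. The most efficient such allocation fills each group's buckets in decreasing order of score.

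**Proposition 5.** *For $1\le\kappa\le2$, the optimal demographic-parity algorithm is $\kappa$-population monotone.*

*Proof.* Let $u$ be the smallest relative growth of a bucket, so that $(1+u)d\le d'\le(1+\kappa u)d$. On the new population, the old vector $z$ gives each group a mean allocation of at least
$$q\,\frac{1+u}{1+\kappa u}\ge\frac q{1+u}\ge q',$$
because $(1+u)^2\ge1+\kappa u$. Thus the new filling process stops no later than the old one, and $z'\le z$. $\square$

## 6 Discussion

In the worst case, the compatibility of equalized odds with monotonicity depends on the population growing in exactly fixed proportions. Any fixed tolerance has a polynomial price. On the other hand, the exponent is below $2(\kappa-1)$ when $1<\kappa\le3/2$, so it vanishes with the tolerance.

Our lower bounds need scarce resources and populations that grow by large factors. As in [4], they concern algorithms that see only the current instance and treat agents in the same bucket alike. Our algorithm establishes the exponent, but its constants are too large for practical use.

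Two questions remain open. We do not know whether the logarithmic factors in Theorem 4 are necessary. And for fixed $m$ and $3/2<\kappa<3$, we have not determined the exponent, which lies between $\max\{1-1/m,\,(2\kappa-2)/(\kappa+1)\}$ and $1$.

## References

[1] E. Bachmat and I. Livni Navon. Fairness in limited resource prediction-driven decisions. arXiv:2602.23026.

[2] Y. Chun and W. Thomson. Monotonicity properties of bargaining solutions when applied to economics. *Mathematical Social Sciences*, 15, 1988.

[3] S. Goethals, E. Delaney, B. Mittelstadt, and C. Russell. Resource-constrained fairness. arXiv:2406.01290.

[4] P. Gölz, A. Kahng, and A. D. Procaccia. Paradoxes in fair machine learning. *NeurIPS*, 2019.

[5] M. Hardt, E. Price, and N. Srebro. Equality of opportunity in supervised learning. *NeurIPS*, 2016.

[6] Y. Kawase, R. Mahara, W. Suksompong, and H. Sumita. Monotonicity in the fair allocation of indivisible goods. arXiv:2612.50046.

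[7] E. Segal-Halevi and B. R. Sziklai. Monotonicity and competitive equilibrium in cake-cutting. *Economic Theory*, 68, 2019.

[8] W. Thomson. The fair division of a fixed supply among a growing population. *Mathematics of Operations Research*, 8, 1983.

[9] R. R. Yager. On ordered weighted averaging aggregation operators in multicriteria decisionmaking. *IEEE Transactions on Systems, Man, and Cybernetics*, 18, 1988.

# Appendix

## A Formal Proof of Theorem 4

We define the algorithm for all positive real bucket sizes, in a way that is invariant under scaling $d$ and $k$ together.

A *growth path* keeps $k$ fixed and sets $d_i(\tau)=d_ie^{w_i\tau}$ for $\tau\ge0$, with constants $w_i\in[1,\kappa]$. It suffices to make all allocations nonincreasing along every growth path. Indeed, if $(1+u)d\le d'\le(1+\kappa u)d$, then $d'$ lies on a growth path from $d$, because $1+\kappa u\le(1+u)^\kappa$. This gives $\kappa$-population monotonicity. For $k<k'$, scale invariance and the path with all $w_i=1$ give $\mathcal A(d,k)=\mathcal A(\frac{k'}{k}d,k')\le\mathcal A(d,k')$, which is resource monotonicity.

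From now on, a prime denotes the derivative along a growth path, and $\langle f\rangle=f'/f$ is the *rate* of a positive function $f$. Every function that we differentiate is locally Lipschitz, and statements about derivatives hold almost everywhere. A finite minimum or maximum has, almost everywhere, the derivative of any term attaining it. We omit rate estimates for terms that vanish identically, since their derivative is zero.

Every nonzero combination of bucket sizes with fixed nonnegative coefficients has rate in $[1,\kappa]$. A ratio of two such combinations therefore has rate in $[-\delta,\delta]$, and both $q$ and $k/P$ have rate in $[-\kappa,-1]$. Recall that $\delta\le1/2$.

We first construct an algorithm $\mathcal A_\varepsilon$ for each $0<\varepsilon\le1/(2m+3)$.

### A.1 A Perturbation for Each Choice of Thresholds

For $\theta\in\{e^j:j\in\mathbb Z\}^m$, define the high and low buckets of group $g$ by
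$$S_g=\{i\in g:p_i\ge\theta_g(1-p_i)\},\qquad L_g=\{i\in g:p_i\le\tfrac12\varepsilon\theta_g(1-p_i)\}.$$
Call $\theta$ *admissible* if all these sets are nonempty. The sets depend only on the scores, so they do not change along a growth path. For admissible $\theta$, let
$$a_g=\frac{\pi(S_g)}{P_g},\qquad f_g=\frac{\nu(S_g)}{N_g},\qquad\ell_g=\frac{\nu(L_g)}{N_g},\qquad\lambda_g=\frac{\theta_gN_g}{P_g}.$$
Then $a_g,\ell_g>0$, and
$$f_g\le\frac{a_g}{\lambda_g},\qquad\frac{\pi(L_g)}{P_g}\le\frac{\varepsilon\lambda_g\ell_g}2.\tag{5}$$

Let $G$ be the function of $a_1,\dots,a_m$ and $q$ given by Lemma 6 in Section A.4. Our target gap is
$$H=\min\{G,\ k/P,\ q\lambda_1\ell_1,\dots,q\lambda_m\ell_m\}.$$
Since $\lambda_g\ell_g=\theta_g\nu(L_g)/P_g$ and $\delta-1\le-\delta$, all terms other than $G$ have rate in $[-2,-\delta]$. Together with Lemma 6, this shows that, for every $g$,
$$H\le a_g,\qquad|\langle H\rangle|\le2,\qquad\langle H/a_g\rangle\le0\ \text{ whenever }H>qa_g.\tag{6}$$

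Define
$$\psi_g=\min\{1,\varepsilon\lambda_g\},\qquad\Delta_g=\max\Big\{\ell_g-\frac{\pi(L_g)}{P_g},\ \frac{\ell_g}2\Big\},$$
$$\alpha_g=\frac{H}{a_g-\psi_gf_g},\qquad\beta_g=\frac{(1-\psi_g)\alpha_gf_g}{\Delta_g}.$$
By (5), $\psi_gf_g\le\varepsilon a_g$, so the denominators are positive. For a bucket $i$ in group $g$, set
$$v_i=\alpha_g\mathbf 1[i\in S_g]+\bar v_i,\qquad\bar v_i=-\beta_g\mathbf 1[i\in L_g]+\beta_g\ell_g-\alpha_gf_g-\frac{HP}n.$$

**Signature.** We evaluate the linear maps $x_g$ and $y_g$ on $v$. Constants contribute nothing to $x_g-y_g$. The term supported on $S_g$ contributes
$$\alpha_g(a_g-f_g)=H-(1-\psi_g)\alpha_gf_g.$$
If $\psi_g=1$, then $\beta_g=0$. Otherwise $\varepsilon\lambda_g<1$, so (5) gives $\Delta_g=\ell_g-\pi(L_g)/P_g$, and the term supported on $L_g$ contributes $\beta_g\Delta_g=(1-\psi_g)\alpha_gf_g$. In both cases, $x_g(v)-y_g(v)=H$. Direct substitution gives $y_g(v)=-HP/n$. Hence
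$$\big(x_g(v),y_g(v)\big)=\Big(\frac{HN}n,\,-\frac{HP}n\Big)\ \text{ for all }g,\qquad\sum_id_iv_i=0.\tag{7}$$

**Size.** From (5), (6), and the definition of $H$,
$$\alpha_g\le\frac{2H}{a_g}\le2,\qquad\alpha_gf_g\le\frac{2H}{\lambda_g}\le2q\ell_g,\qquad\beta_g\le\frac{\alpha_gf_g}{\Delta_g}\le4q,\qquad\frac{HP}n\le q.$$
It follows that
$$-7q\le\bar v_i\le4q,\qquad-7q\le v_i\le6.\tag{8}$$

**Derivatives.** Write $\alpha_g=(H/a_g)/(1-\xi)$, where
$$\xi=\frac{\psi_gf_g}{a_g}=\min\Big\{\frac{P_g}{N_g},\,\varepsilon\theta_g\Big\}\frac{\nu(S_g)}{\pi(S_g)}\le\varepsilon.$$
Since $|\langle\xi\rangle|\le2\delta\le1$, we have $|\langle1-\xi\rangle|\le2\varepsilon$. Hence $|\langle\alpha_g\rangle|\le2+\delta+2\varepsilon\le3$. If $H>qa_g$, then (6) gives $\alpha_g'\le2\varepsilon\alpha_g$. Otherwise $\alpha_g\le2q$, so $\alpha_g'\le6q$. In both cases,
$$\alpha_g'\le2\varepsilon\alpha_g+6q.\tag{9}$$

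Next, write $\Delta_g=\ell_g\max\{1-\chi,\frac12\}$ with $\chi=\pi(L_g)/(P_g\ell_g)$. We have $|\langle\chi\rangle|\le1$, and $\chi\le\frac12$ whenever the first term attains the maximum. Thus $|\langle\Delta_g\rangle|\le3/2$. Moreover, $|\langle\alpha_gf_g\rangle|\le7/2$ and $|\psi_g'|\le1/2$. Combining these estimates with the size bounds gives
$$|(\alpha_gf_g)'|\le7q,\qquad|\beta_g'|\le4q\,(5+\tfrac12)=22q,\qquad|(\beta_g\ell_g)'|\le24q,\qquad|(HP/n)'|\le3q.$$
Therefore
$$|\bar v_i'|\le56q.\tag{10}$$

### A.2 Combining the Perturbations

We now write $v^\theta$ and $H_\theta$ to show the dependence on $\theta$. Give each admissible $\theta$ the weight
$$\omega_\theta=\frac1{80}\,q^{(m+2)\varepsilon}\prod_{g=1}^m\frac\varepsilon4\,e^{-\varepsilon|\ln\lambda_g|}.$$
As $\theta_g$ varies, $\ln\lambda_g$ ranges over a translate of $\mathbb Z$. The sum of $e^{-\varepsilon|\ln\lambda_g|}$ over this translate is at most $2/(1-e^{-\varepsilon})\le4/\varepsilon$. Hence $\sum_\theta\omega_\theta\le1/80$. Since $|\langle\lambda_g\rangle|\le1/2$, we also have
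$$-1\le-(2m+3)\varepsilon\le\langle\omega_\theta\rangle\le-2\varepsilon.\tag{11}$$

The algorithm $\mathcal A_\varepsilon$ returns
$$z_i=q+(1-q)\sum_{\theta\text{ admissible}}\omega_\theta v_i^\theta.$$
By (8), the series converges absolutely and $0\le z_i\le1$. By (7), $z$ allocates exactly $k$ units and satisfies equalized odds, with true positive rate
$$x=q+(1-q)\frac Nn\sum_\theta\omega_\theta H_\theta.\tag{12}$$
All quantities in the construction are scale invariant.

It remains to check monotonicity. By (9) and (11), $(\omega_\theta\alpha_g)'\le6q\omega_\theta$. By (8), (10), and (11), $(\omega_\theta\bar v_i^\theta)'\le63q\omega_\theta$. Since $0\le(1-q)'\le3q/2$ and $v_i^\theta\le6$,
$$\big((1-q)\,\omega_\theta v_i^\theta\big)'\le(6+63+9)\,q\omega_\theta=78q\omega_\theta.$$
Integrate this inequality over any time interval and sum over $\theta$. The second term of $z_i$ increases by at most $\frac{78}{80}\int q\,d\tau$, while the first term decreases by at least $\int q\,d\tau$. Thus $z_i$ is nonincreasing along every growth path.

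### A.3 Efficiency

Consider an instance with $1/q\le s$. Let $(X,Y)$ be the signature of an optimal equalized-odds allocation, and let $\Lambda=X/q\in[1,1/q]$. We claim that
$$\frac Xx\le3520\,(4/\varepsilon)^m\,s^{c+(2m+2)\varepsilon}.\tag{13}$$

If $\Lambda<22/\varepsilon$, the claim follows from $x\ge q$. So assume that $\Lambda\ge22/\varepsilon$. Then $q\le1/2$. From $PX+NY=qn$, we get $Y\le q$ and $P/n\le1/\Lambda\le1/2$. Choose $\theta$ such that
$$\frac\Lambda{2e}<\lambda_g\le\frac\Lambda2\qquad\text{for every }g.$$

Buckets of $g$ outside $S_g$ satisfy $\pi_i<\theta_g\nu_i$. Evaluating the optimal allocation in group $g$ therefore gives
$$X\le a_g+\lambda_gY\le a_g+X/2.$$
Buckets of $g$ outside $L_g$ satisfy $\nu_i<2\pi_i/(\varepsilon\theta_g)$, so
$$1-\ell_g\le\frac2{\varepsilon\lambda_g}\le\frac{4e}{22}<\frac12.$$
Thus $a_g\ge X/2$ and $\ell_g\ge1/2$. In particular, $\theta$ is admissible.

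Now $G\ge q^cX/2$ by Lemma 6, $k/P\ge X$, and $q\lambda_g\ell_g\ge X/(4e)$. Hence $H_\theta\ge q^cX/11$. Since $1\le\lambda_g\le1/q$, we have $\omega_\theta\ge\frac1{80}(\varepsilon/4)^mq^{(2m+2)\varepsilon}$. By (12), $x\ge\omega_\theta H_\theta/4$, which proves (13).

Finally, set $\varepsilon_j=2^{-j}/(2m+3)$ and
$$\mathcal A=\sum_{j\ge1}2^{-j}\mathcal A_{\varepsilon_j}.$$
A fixed convex combination preserves feasibility, equalized odds, and both monotonicity axioms. Given $s$, take the least $j\ge1$ with $2^j\ge\ln s$. Then $s^{(2m+2)\varepsilon_j}\le e$ and $2^j=O(\log(2s))$. Counting only the efficiency of the $j$th term, (13) yields
$$\mathrm{Price}_{\mathcal A}(s)=O\big(2^{j(m+1)}s^c\big)=O\big(s^c\log^{m+1}(2s)\big).\qquad\square$$

### A.4 The Common Gap

**Lemma 6.** *Let $1<\kappa\le3/2$. Let $a_1,\dots,a_m>0$ have rates in $[-\delta,\delta]$, and let $q\in(0,1]$ have rate in $[-\kappa,-1]$. For each nonempty sequence $\sigma=(g_1,\dots,g_j)$ of distinct groups, define*
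$$G_\sigma=\Big(q^{W_j-1}\prod_{l=1}^ja_{g_l}^{\,\rho^{l-1}}\Big)^{1/W_j},$$
*and let $G=\min_\sigma G_\sigma$. Then:*

*(i) $q^c\min_ga_g\le G\le\min_ga_g$;*

*(ii) $|\langle G\rangle|\le2$;*

*(iii) for every group $h$, $\langle G/a_h\rangle\le0$ whenever $G>qa_h$.*

*Proof.* Sequences of length one give the upper bound in (i). In each $G_\sigma$, the exponents of the $a_g$ sum to $1$, and the exponent of $q$ is $1-1/W_j\in[0,c]$. This gives the lower bound in (i). It also gives $|\langle G_\sigma\rangle|\le\kappa+\delta\le2$, proving (ii).

For (iii), suppose that $G>qa_h$, and let $\sigma=(g_1,\dots,g_j)$ attain the minimum. Then $h$ occurs in $\sigma$. Otherwise, appending $h$ would give
$$G_{(\sigma,h)}^{W_{j+1}}=G^{W_j}(qa_h)^{\rho^j}<G^{W_{j+1}},$$
contradicting minimality. Now
$$W_j\langle G/a_h\rangle=(W_j-1)\langle q\rangle+\sum_{l=1}^j\rho^{l-1}\big(\langle a_{g_l}\rangle-\langle a_h\rangle\big).$$
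Each difference of rates is at most $2\delta=\rho$, and the difference belonging to $h$ is zero. Since $\rho\le1$, the weight of that term is at least $\rho^{j-1}$. The right side is therefore at most
$$-(W_j-1)+\rho\,(W_j-\rho^{j-1})=0.\qquad\square$$

## B Proof of Lemma 1

Fix a small $\zeta>0$, and replace each $d^{(j)}$ by $e^{j\zeta}d^{(j)}$. This does not change any composition. In a phase of length $t$, the logarithm of each bucket size now increases by an amount between $t+\zeta$ and $\kappa t+\zeta$.

Split the phase into $Q$ steps of equal length on the logarithmic scale. In each step, the ratio of the largest to the smallest relative growth is at most
$$\frac{e^{(\kappa t+\zeta)/Q}-1}{e^{(t+\zeta)/Q}-1}.$$
As $Q\to\infty$, this tends to $(\kappa t+\zeta)/(t+\zeta)<\kappa$. Fix $Q$ such that the ratio is strictly below $\kappa$ in every phase.

Multiply $k$ and all of these finitely many size vectors by a number $M$, and round up to integers. For large $M$, the strict inequalities persist, so every step adds a $\kappa$-representative cohort. The outputs of $\mathcal A$ are therefore nonincreasing along the whole chain. Identical groups are rounded identically.

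Let $\zeta\to0$, each time choosing $M\ge1/\zeta$ large enough. After division by $M$, the instances at the phase boundaries converge to $(d^{(j)},k)$. The outputs of $\mathcal A$ on them lie in a compact cube, so they converge along a subsequence. The limits satisfy the budget constraint and $z^{(0)}\ge\dots\ge z^{(R)}$. $\square$
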